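# The price of a fixed number of materials in stress-constrained trusses under multiple load conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider minimum-cost elastic trusses under $L$ load conditions. All materials have the same cost and the same stress limit, equal in tension and compression, but any Young's modulus is available. We ask how much is lost if at most $m$ different materials may be used. We show that $m$ prescribed moduli, all within a factor four of each other, always give a cost within the factor $(1+\sqrt L)/2+O(\sqrt L/m^2)$ of the optimum. If $L$ is a power of four, no fixed number of materials, however they are chosen, guarantees a factor below $(1+\sqrt L)/2$. For general $L$ we obtain a lower bound that is asymptotically the same and exceeds $1.1$ whenever $L\ge2$. The lower bounds hold for plane trusses and rely on an extremely wide range of moduli.

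**Key words** topology optimization, material selection, multiple load conditions, linear programming

## 1 Introduction

Under one load condition, a stress-constrained truss of minimum weight can be found by linear programming, see Dorn *et al.* (1964) and Achtziger (1996). Stolpe and Svanberg (2004) extended this result to the case in which a material is also selected for each bar. They proved that two materials are sufficient, and that one is sufficient if the stress limits are equal in tension and compression. They also gave a three-bar truss with two load conditions in which a second material reduces the cost from $5.0$ to $4.6$, although it differs from the first only by being less stiff.

Under several load conditions, the linear program gives only a lower bound on the cost, namely that of plastic design (Hemp 1973). Kirsch (1989) showed that a different prestress may be needed for each load in order to reach this bound. In adaptive structures, such prestress is supplied by actuators, see Senatore *et al.* (2019). We are not aware of any earlier worst-case estimate of what the choice of Young's moduli can achieve.

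The purpose of this paper is to determine what remains of the sufficiency of few materials when there are $L$ load conditions. As in the three-bar example, the materials differ only in Young's modulus. We find a threshold at the factor $(1+\sqrt L)/2$. Any larger factor over the optimal cost is guaranteed by a number of materials that does not depend on the truss. If $L$ is a power of four, no smaller factor is. With four load conditions, for instance, ten suitable materials are always within $60\%$ of the optimum, while the best million materials can be more than $49\%$ above it. For other $L$ we locate the threshold asymptotically.

The same constant, with the same extremal matrices, is known from the theory of projection constants (König *et al.* 1983) and of graph energy (Koolen and Moulton 2001). The trace argument in Sect. 4 is adapted from the former subject, see Basso (2019).

The paper is organized as follows. The problem is stated in Sect. 2, and the upper bound is proved in Sect. 3. In Sect. 4, we determine how far the optimal cost can be from the linear programming bound. In Sect. 5, we show that restricting the number of materials can cost just as much. Section 6 concerns the saving from a second material. The lemmas are proved in the Appendix.

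For a vector $f$, the Euclidean norm is denoted by $|f|$ and the maximum norm by $\|f\|$.

## 2 Problem formulation

A truss consists of a ground structure with $d$ degrees of freedom and $n$ potential bars, together with a nonzero matrix $P\in\mathbb R^{d\times L}$ whose columns are the loads. The $j$-th bar has length $l_j>0$ and direction cosines $r_j\in\mathbb R^d$. The matrix $R=(r_1\ \cdots\ r_n)$ has linearly independent rows. Bars may cross without being joined.

Every material has unit cost per volume and the stress limits $\pm1$. Let $x_j$ and $E_j$ be the area and Young's modulus of the $j$-th bar, and let $f_j\in\mathbb R^L$ contain its forces under the $L$ loads. Let $F\in\mathbb R^{n\times L}$ have the rows $f_j^T$, and let the columns of $U\in\mathbb R^{d\times L}$ be the displacements. We consider the problem

$$
\begin{aligned}
&\underset{x,E,F,U}{\text{minimize}}\quad \sum_{j=1}^n l_jx_j\\
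&\text{subject to}\quad RF=P,\\
&f_j=x_j(E_j/l_j)\,U^Tr_j,\quad \|f_j\|\le x_j,\quad E_j>0,\qquad\forall\,j,\\
&E_1,\dots,E_n\text{ take at most }m\text{ different values}.
\end{aligned}
\tag{1}
$$

A feasible solution is called a *design*. No strain restriction is imposed on a bar with $x_j=0$. The infimum in (1) is denoted by $W_m$, and by $W_\infty$ if the last constraint is dropped. The $m$ moduli may thus be adapted to the truss. The price of using only $m$ materials is

$$G_m(L)=\sup W_m/W_\infty,$$

where the supremum is over all trusses with $L$ load conditions.

Removing the compatibility constraints gives a problem equivalent to a linear program,

$$W_{\rm LP}=\min\Big\{\sum_j l_j\|f_j\| : RF=P\Big\}.\tag{2}$$

Clearly $W_1\ge W_2\ge\dots\ge W_\infty\ge W_{\rm LP}>0$. Throughout, $\hat F$ is an optimal solution to (2) and $t_j=\|\hat f_j\|$. If $t_j>0$, we let $s_j=\hat f_j/t_j$.

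We call $F$ *elastic* if $RF=P$ and $f_j=\kappa_jU^Tr_j$ for some $U$ and some stiffnesses $\kappa_j\ge0$. The forces of every design are elastic. Conversely, an elastic $F$ gives a design with $x_j=\|f_j\|$, and with $E_j=\kappa_jl_j/x_j$ when $x_j>0$. Hence,

$$W_\infty=\inf\Big\{\sum_j l_j\|f_j\| : F\text{ is elastic}\Big\}.\tag{3}$$

## 3 On the sufficiency of a few materials

We proceed in three steps. First, (2) is solved. Thereafter, the axial rigidities $y_j=E_jx_j$ are obtained from a convex problem in which the optimal areas of (2) are lower bounds. Finally, each $y_j$ is split into an area and a modulus.

Let $J=\{j:t_j>0\}$. The convex problem is

$$
\begin{aligned}
&\underset{F,y}{\text{minimize}}\quad\sum_{j\in J}l_j\big(|f_j|^2/y_j+Ly_j\big)\\
&\text{subject to}\quad RF=P,\qquad y_j\ge t_j\ \ (j\in J),\qquad f_j=0\ \ (j\notin J).
\end{aligned}
\tag{4}
$$

**Lemma 1.** *Problem* (4) *has an optimal solution $(F,y)$. Let $e_j=f_j/y_j$ for $j\in J$. Then $|e_j|\le\sqrt L$, with equality if $y_j>t_j$. Further, there is a $U$ with $U^Tr_j=l_je_j$ for all $j\in J$, and*

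$$\sum_{j\in J}l_jy_j|e_j|^2=\sum_{j\in J}l_jt_j\,s_j^Te_j.\tag{5}$$

**Lemma 2.** *Let $m\ge3$ and $c=\frac14+\frac94\tan^2(\pi/m)$. If $\beta_0=0$ and $\beta_{i+1}=\beta_i^2+c$, then the sequence $\beta_i$ is increasing and $\beta_m\ge1$.*

**Proposition 1.** *For every truss with $L$ load conditions,*

$$
\begin{aligned}
&\text{(a)}\quad W_\infty\le\frac{1+\sqrt L}{2}\,W_{\rm LP},\\
&\text{(b)}\quad W_m\le\Big(\frac{1+\sqrt L}{2}+\frac94\sqrt L\,\tan^2\frac\pi m\Big)W_{\rm LP}\qquad(m\ge3),\\
&\text{(c)}\quad W_1\le\sqrt L\,W_{\rm LP}.
\end{aligned}
$$

*The bounds* (a) *and* (b) *are met by designs whose moduli are within a factor four of each other. In* (b), *the moduli can be taken from a list of at most $m$ values that depends only on $m$ and $L$.*

*Proof.* Let $F$, $y$, $e_j$, and $U$ be as in Lemma 1. For $j\in J$, choose $b_j>0$ with $\|e_j\|\le b_j\le\sqrt L$, and let $x_j=b_jy_j$ and $E_j=1/b_j$. Let the other areas be zero. This is a design, since $f_j=y_je_j=x_j(E_j/l_j)U^Tr_j$ and $\|f_j\|\le x_j$.

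If $y_j>t_j$, then $b_j-|e_j|^2/\sqrt L=b_j-\sqrt L\le0$. Together with (5), this gives

$$
\sum_jl_jx_j=\sum_{j\in J}l_j\Big[y_j\Big(b_j-\frac{|e_j|^2}{\sqrt L}\Big)+t_j\frac{s_j^Te_j}{\sqrt L}\Big]
\le\sum_{j\in J}l_jt_j\Big[b_j-\frac{|e_j|^2-s_j^Te_j}{\sqrt L}\Big].
$$

Write $\|e_j\|=\frac12+w_j\sqrt L$, so that $w_j<1$. Since $\|s_j\|=1$,

$$|e_j|^2-s_j^Te_j\ge\sum_{k=1}^L\Big(\big(|e_{jk}|-\tfrac12\big)^2-\tfrac14\Big)\ge L\big(w_j^2-\tfrac14\big).$$

Since $\sum_jl_jt_j=W_{\rm LP}$, it follows for any constant $c$ that

$$b_j\le\tfrac12+(w_j^2+c)\sqrt L\ \ \forall\,j\in J\quad\Longrightarrow\quad\sum_jl_jx_j\le\Big(\tfrac12+\big(\tfrac14+c\big)\sqrt L\Big)W_{\rm LP}.\tag{6}$$

For (a), take $b_j=\frac12+\max\{w_j,\frac14\}\sqrt L$. Then $\|e_j\|\le b_j\le\sqrt L$. Since $\max\{w,\frac14\}\le w^2+\frac14$ for all $w$, (6) applies with $c=\frac14$.

For (b), let $c$ and $\beta_i$ be as in Lemma 2. Let $i$ be the smallest index in $\{1,\dots,m\}$ with $\beta_i\ge w_j$, and take $b_j=\min\{\sqrt L,\frac12+\beta_i\sqrt L\}$. Then $b_j\ge\|e_j\|$. Either $i=1$ and $\beta_i=c$, or $w_j>\beta_{i-1}>0$. In both cases $\beta_i\le w_j^2+c$, so (6) applies. In (a) as well as (b), $\sqrt L/4<b_j\le\sqrt L$, which proves the claim about the factor four.

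For (c), we use the classical design of minimum total compliance, see Bendsøe *et al.* (1994). Let $F$ minimize $\sum_jl_j|f_j|$ subject to $RF=P$. By the optimality conditions, there is a $U$ with $U^Tr_j=l_jf_j/|f_j|$ whenever $f_j\ne0$. Then $x_j=|f_j|$ and $E_j=1$ is a design, and its cost is at most $\sum_jl_j|\hat f_j|\le\sqrt L\,W_{\rm LP}$. ∎

The proof of (b) works for every $c>\frac14$ such that $\beta_m\ge1$. For $m=10$ one may take $c=0.3$, which gives the factor $0.5+0.55\sqrt L$.

## 4 On the gap to the linear program

Let $\Gamma(L)$ be the supremum of $W_\infty/W_{\rm LP}$ over all *plane* trusses with $L$ load conditions. It is nondecreasing in $L$, since a load may be repeated. To bound it from below, we use two kinds of trusses. Recall that a *self-stress* is a vector in the null space of $R$.

**Lemma 3.** *Let $N$ be a proper subspace of $\mathbb R^L$. There is a plane ground structure with $L$ distinguished bars, each ending at a support of its own, such that the restrictions of the self-stresses to these bars form exactly the subspace $N$.*

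**Lemma 4.** *Let one free node be joined to supports by four bars of unit length, at the angles $\pi/8$, $3\pi/8$, $5\pi/8$, and $7\pi/8$ to the horizontal. Let the two loads be a horizontal and a vertical unit force. Then $W_\infty/W_{\rm LP}\ge(3+\sqrt2)/4$ and $W_1/W_{\rm LP}\ge(1+\sqrt2)/2$.*

We say that $L$ has *property* (H) if there is a symmetric $L\times L$ matrix $S$ with entries $\pm1$, unit diagonal, and $S^2=LI$. Every power of four has this property: take the $4\times4$ matrix $2I-\mathbf 1\mathbf 1^T$ and its Kronecker powers.

**Proposition 2.**

(a) *If $L$ has property* (H), *then $\Gamma(L)=(1+\sqrt L)/2$.*

(b) *If $q<L$ is a prime with $q\equiv1\pmod4$, then $\Gamma(L)\ge(1+\sqrt q)/2$.*

(c) *$\Gamma(2)\ge(3+\sqrt2)/4>1.1$ and $\Gamma(3)\ge4/3$.*

*Proof.* Let $S$ be a symmetric $L\times L$ matrix with entries $\pm1$, and let $\Lambda>0$ be the sum of its positive eigenvalues. We first show that

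$$\Gamma(L)\ge\Lambda/L.\tag{7}$$

Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors with positive eigenvalues, and apply Lemma 3 to $N=\ker\Pi$. Let $R_0$ and $F_0$ denote the columns of $R$ and the rows of $F$ that belong to the distinguished bars. Choose the loads $P=R_0\Pi S$. By Lemma 3, a matrix $F_0$ extends to a solution of $RF=P$ if and only if the columns of $F_0-\Pi S$ lie in $N$, that is, if and only if

$$\Pi F_0=\Pi S.\tag{8}$$

Move the supports of the distinguished bars along the axes of these bars until each has length $D$. This changes neither $R$ nor $P$. Since $F_0=S$ satisfies (8), we have $W_{\rm LP}\le DL+C$, with $C$ independent of $D$.

Now let $F$ be elastic, and let $z\in N$. Then $Pz=R_0S\Pi z=0$, so that

$$0=(Uz)^TPz=\sum_j\kappa_j(r_j^TUz)^2.$$

Hence $Fz=0$, which shows that $F_0=F_0\Pi$. By (8),

$$\operatorname{tr}F_0=\operatorname{tr}(F_0\Pi)=\operatorname{tr}(\Pi F_0)=\operatorname{tr}(\Pi S)=\Lambda.$$

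The norm $\|f_j\|$ of a row of $F_0$ is at least its diagonal entry, so (3) gives $W_\infty\ge D\Lambda$. Letting $D\to\infty$ proves (7).

In (a), the eigenvalues of $S$ are $\pm\sqrt L$ and their sum is $L$. Thus $\Lambda=L(1+\sqrt L)/2$, and the reverse inequality is Proposition 1(a).

In (b), there is a symmetric matrix $Q$ of order $q+1$ with zero diagonal, other entries $\pm1$, and $Q^2=qI$ (Paley 1933). Half of the eigenvalues of $S=I+Q$ are equal to $1+\sqrt q$, so (7) gives $\Gamma(q+1)\ge(1+\sqrt q)/2$.

In (c), use Lemma 4 for $L=2$. For $L=3$, use $S=2I-\mathbf 1\mathbf 1^T$, which has the eigenvalues $2$, $2$, and $-1$. ∎

## 5 On the insufficiency of any fixed number of materials

Let $T$ be a plane truss. We modify $T$ so that the cost $W_{\rm LP}(T)$ can almost be reached, but only with certain ratios between the moduli. To this end, we add soft, lightly loaded bars that act on $T$ through shallow kinks. They supply passively the load-dependent prestress considered by Kirsch (1989).

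Fix $\delta\in(0,1)$. Let $g_j=\hat f_j$ if $\hat f_j\ne0$, and let $g_j$ be any fixed nonzero vector otherwise. For $\eta\in(0,\delta/2)^n$, the plane truss $T(\eta)$ is obtained by replacing each bar $j$ as follows.

- In coordinates in which the bar goes from $(0,0)$ to $(l_j,0)$, add the free nodes $(l_j/4,0)$, $(l_j/2,\eta_jl_j/4)$, and $(3l_j/4,0)$.
- Replace the bar by the chain of four *links* through these nodes.
- Join each new node to a new support by a *prop* of length $l_j$, parallel to the second axis. The middle prop points upwards and the other two downwards.
- In the $k$-th load condition, apply at each new node the force $\delta g_{jk}$, directed along its prop towards the support.

The loads at the old nodes are unchanged. Let

$$\gamma=\Big(1,\sqrt{1+\eta_j^2},\sqrt{1+\eta_j^2},1\Big),\qquad\omega=(1,2,1).$$

The three new nodes are in equilibrium if and only if, for some $f_j\in\mathbb R^L$, the links carry the forces $\gamma_if_j$ and the props carry the forces $\omega_i\eta_jf_j-\delta g_j$. The end links lie on the line of the old bar, so equilibrium at the old nodes is still $RF=P$. The same elimination shows that arbitrary nodal loads can be equilibrated, so the equilibrium matrix of $T(\eta)$ has independent rows.

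Let $U$ be the displacements of the old nodes, and let $\Delta_i,\Delta_i'\in\mathbb R^L$ be the elongations of the links and the props. By virtual work,

$$U^Tr_j=\sum_{i=1}^4\gamma_i\Delta_i+\eta_j\sum_{i=1}^3\omega_i\Delta_i'.\tag{9}$$

The six equilibrium equations at the new nodes are independent and involve seven bars. Therefore, (9) is the only compatibility condition: for given $U$, any elongations that satisfy (9) are produced by some displacements of the new nodes.

**Lemma 5.** *The truss $T(\eta)$ has a design with cost at most $W_{\rm LP}(T)+C\delta$, where $C$ is independent of $\delta$ and $\eta$. If all $\eta_j$ are equal, this design uses two materials.*

For $\theta\in(0,1)$, we call a design of $T(\eta)$ *$\theta$-detuned* if none of the numbers

$$\eta_j\,\frac{E}{E'}\qquad\text{and}\qquad\frac{\eta_j}{\eta_i}\,\frac{E}{E'}\quad(i\ne j)$$

lies in the interval $(\theta^{1/2},\theta^{-1/2})$, where $E$ and $E'$ range over the moduli of the design.

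**Lemma 6.** *There is a $\theta_0>0$, depending on $T$ and $\delta$, with the following property. If $\theta<\theta_0$ and $\eta_j\le\theta$ for all $j$, then every $\theta$-detuned design of $T(\eta)$ has cost at least $W_\infty(T)-\delta$.*

**Proposition 3.** *For all $m$ and $L$, it holds that $G_m(L)\ge\Gamma(L)$, even if only plane trusses are admitted in the definition of $G_m(L)$.*

*Proof.* Let $T$ be a plane truss with $n$ bars. Choose $\delta<W_\infty(T)$, an integer $M>nm^2$, and a positive $\theta<\min\{\theta_0,\delta/2\}$. For $\nu=1,\dots,M$, let $T_\nu$ be the truss $T(\eta)$ with $\eta_j=\theta^{j\nu}$. Let $T'$ consist of disjoint copies of $T_1,\dots,T_M$. Its $k$-th load condition is the union of their $k$-th load conditions. By Lemma 5,

$$W_\infty(T')\le M\big(W_{\rm LP}(T)+C\delta\big).$$

Consider a design of $T'$ with at most $m$ moduli. Suppose that its restriction to $T_\nu$ is not $\theta$-detuned. After taking a reciprocal if necessary, there are then $h\in\{1,\dots,n\}$ and moduli $E,E'$ such that $\theta^{h\nu}E/E'\in(\theta^{1/2},\theta^{-1/2})$. For given $h$, $E$, and $E'$, this holds for at most one $\nu$. Thus, all but at most $nm^2$ of the restrictions are $\theta$-detuned. Lemma 6 gives

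$$\frac{W_m(T')}{W_\infty(T')}\ge\Big(1-\frac{nm^2}{M}\Big)\frac{W_\infty(T)-\delta}{W_{\rm LP}(T)+C\delta}.$$

The right-hand side tends to $W_\infty(T)/W_{\rm LP}(T)$ as $\delta\to0$ and $M\to\infty$. ∎

We can now state the main result.

**Proposition 4.** *If $L$ has property* (H), *in particular if $L$ is a power of four, then for all $m\ge3$*

$$\frac{1+\sqrt L}{2}\le G_m(L)\le\frac{1+\sqrt L}{2}+\frac94\sqrt L\,\tan^2\frac\pi m .$$

*The upper bound holds for every $L$. For every $L\ge2$ and every $m$, it holds that $G_m(L)\ge(3+\sqrt2)/4$. Moreover, $\lim_{m\to\infty}G_m(L)=(\frac12+o(1))\sqrt L$ as $L\to\infty$.*

*Proof.* The upper bound follows from Proposition 1(b) and $W_{\rm LP}\le W_\infty$. The lower bounds follow from Propositions 2 and 3. The limit exists since $G_m(L)$ is nonincreasing in $m$. Its asymptotic value follows from Proposition 2(b), because the largest prime $q<L$ with $q\equiv1\pmod 4$ satisfies $q/L\to1$, by the prime number theorem for arithmetic progressions. ∎

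The wide range of moduli in Lemma 5 cannot be avoided. If the moduli of a design lie in $[1,K]$, each of them may be rounded down to a power of $1+\varepsilon$ while $E_jx_j$ is kept fixed. This gives a design with at most $1+\log K/\log(1+\varepsilon)$ materials and at most $1+\varepsilon$ times the cost.

We have not determined $\lim_mG_m(L)$ exactly when $L>1$ lacks property (H). For $L=2$, it lies between $1.103$ and $1.208$. Neither do we know whether the limit is reached at a finite $m$.

## 6 On the saving from a second material

In the three-bar example of Stolpe and Svanberg (2004), the second material saves $8\%$. The largest possible saving turns out to be the whole gap between elastic and plastic design.

**Proposition 5.** *Over all plane trusses with $L$ load conditions,*

$$\sup W_1/W_2=\sup W_1/W_{\rm LP}.$$

*The common value lies between $\Gamma(L)$ and $\sqrt L$. For $L=2$, it is at least $(1+\sqrt2)/2$.*

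*Proof.* Since $W_2\ge W_{\rm LP}$, the left-hand side does not exceed the right-hand side. For the converse, let $T$ be a plane truss, fix $\delta$, and let all $\eta_j$ be equal. By Lemma 5, $W_2(T(\eta))\le W_{\rm LP}(T)+C\delta$. Since $\delta$ is arbitrary, it is sufficient to show that $\liminf_{\eta\to0}W_1(T(\eta))\ge W_1(T)$.

Take designs of $T(\eta)$ with $\eta\to0$ and bounded costs. All moduli may be assumed to equal one. After passing to a subsequence, the areas converge and $F\to F^*$, where $RF^*=P$. If $f_j^*\ne0$, then the four links of bar $j$ have limit areas that are at least $\|f_j^*\|$. Let $x_j^*$ be their harmonic mean, and let $x_j^*=0$ if $f_j^*=0$.

For small $\eta$, every prop carries a nonzero force, so it is present and its elongation is bounded. Hence, (9) gives $U^Tr_j\to l_jf_j^*/x_j^*$ whenever $f_j^*\ne0$. The range of a linear map is closed, so some $U^*$ attains all these limits. Thus $(x^*,F^*,U^*)$ is a design of $T$ with one material. Since a harmonic mean is at most the arithmetic mean, its cost is at most the limit of the costs.

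The bounds on the common value follow from $W_1\ge W_\infty$, Proposition 1(c), and Lemma 4. ∎

A sufficiently soft second material, with the same cost and strength as the first, can therefore save more than $17\%$ under two load conditions and more than $33\%$ under four. The largest possible saving tends to $100\%$ as $L\to\infty$.

## Appendix

*Proof of Lemma 1.* For given $f_j$, the best $y_j$ is $\max\{t_j,|f_j|/\sqrt L\}$. This gives the claims about $|e_j|$. With this $y_j$, the $j$-th term of the objective is $l_j(|f_j|^2/t_j+Lt_j)$ if $|f_j|\le t_j\sqrt L$, and $2l_j\sqrt L|f_j|$ otherwise. This function of $f_j$ is convex, coercive, and continuously differentiable, with gradient $2l_je_j$. Since $\hat F$ is feasible, a minimizer exists. Let $2U$ be the Lagrange multipliers of the linear constraints $RF=P$. Then $U^Tr_j=l_je_j$ for $j\in J$. Finally, both sides of (5) are equal to $\operatorname{tr}(U^TP)$, since $RF=R\hat F=P$. ∎

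*Proof of Lemma 2.* Let $\tau=\frac32\tan(\pi/m)$ and $z_i=\beta_i-\frac12$. Then $z_0=-\frac12$ and $z_{i+1}-z_i=z_i^2+\tau^2>0$. Further, $\tau^2+z_iz_{i+1}=(z_i^2+\tau^2)(1+z_i)>0$. The subtraction formula for the arctangent gives

$$\arctan\frac{z_{i+1}}\tau-\arctan\frac{z_i}\tau=\arctan\frac{\tau}{1+z_i}.$$

If $z_m<\frac12$, then the right-hand side exceeds $\arctan(2\tau/3)=\pi/m$ for $i=0,\dots,m-1$. The arctangent would then increase by more than $\pi$, which is impossible. ∎

*Proof of Lemma 3.* Let $A\in\mathbb R^{p\times L}$ have independent rows and null space $N$. Choose the following distinct points in the plane, with no three on a line.

- For $j=1,\dots,L$, choose points $v_{0j},\dots,v_{p+1,j}$ and join them consecutively by bars. The first and last points are supports, and the others are free. The bar $v_{0j}v_{1j}$ is the $j$-th distinguished bar.
- For $i=1,\dots,p$, choose a free node $w_i$.
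- For $i=1,\dots,p$ and $j=1,\dots,L$, choose a free node $z_{ij}$ and join it to $v_{ij}$ and $w_i$.

Join each $w_i$ to a new support by a bar that is not parallel to any other bar at $w_i$. Join each $z_{ij}$ to a new support by a bar parallel to $u+\rho_{ij}u'$. Here, $u$ and $u'$ are the unit vectors from $z_{ij}$ towards $v_{ij}$ and $w_i$, and $\rho_{ij}\in\mathbb R$ is chosen below.

Let $\phi_j$ be the force in the $j$-th distinguished bar, and let there be no loads. Three pairwise nonparallel bars meet at each free $v_{ij}$. Equilibrium at $v_{1j},\dots,v_{pj}$ therefore determines the forces in these bars as nonzero multiples of $\phi_j$. Equilibrium at $z_{ij}$ determines the force in its supporting bar, and makes the force in $z_{ij}w_i$ equal to $\rho_{ij}$ times that in $v_{ij}z_{ij}$.

At $w_i$, one equation determines the force in the supporting bar. The equation perpendicular to that bar is $\sum_j\mu_{ij}\rho_{ij}\phi_j=0$, where the numbers $\mu_{ij}$ are nonzero and independent of $\rho$. With $\rho_{ij}=A_{ij}/\mu_{ij}$, the vector $\phi$ extends to a self-stress if and only if $A\phi=0$.

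Under arbitrary loads, the same elimination leaves a system $A\phi=b$, which is solvable. Thus, the rows of $R$ are independent. ∎

*Proof of Lemma 4.* Let $a=\cos(\pi/8)$ and $b=\sin(\pi/8)$, so that $a(a+b)=(1+\sqrt2)/2$. We may take $P=I$ and

$$r_1=(a,b)^T,\quad r_2=(a,-b)^T,\quad r_3=(b,a)^T,\quad r_4=(-b,a)^T.$$

The forces $f_1=f_3=(1,1)^T/(2a+2b)$ and $f_2=-f_4=(1,-1)^T/(2a+2b)$ satisfy $RF=I$. Hence, $W_{\rm LP}\le2/(a+b)$. The symmetries of the square permute the loads up to sign and act transitively on the bar directions.

For an elastic $F$, we have $\sum_j\kappa_jr_jr_j^T=U^{-1}$. With $U$ fixed, these are three linear equations in $\kappa\ge0$, and the cost $\sum_j\kappa_j\|U^Tr_j\|$ is linear in $\kappa$. It is therefore sufficient to consider at most three bars, and by symmetry we may assume that $f_3=0$. Now

$$\|f_j\|=\tfrac12|f_{j1}+f_{j2}|+\tfrac12|f_{j1}-f_{j2}|,$$

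and the forces $f_{j1}\pm f_{j2}$ equilibrate the loads $(1,\pm1)^T$. The virtual displacements $v_+=r_1+r_4$ and $v_-=(1,-1)^T/(a+b)$ satisfy $|r_j^Tv_\pm|\le1$ for $j=1,2,4$. The work of the two loads on them is $2a$ and $2/(a+b)$, respectively. Thus $W_\infty\ge a+1/(a+b)$, which gives the first claim.

Next, let all moduli be one. Then $U$ is symmetric and positive definite, and the cost is $\operatorname{tr}U^{-1}\ge4/\operatorname{tr}U$. If two perpendicular bars are present, we may assume that they are bars 1 and 4. Their stress constraints give $aU_{11}+bU_{12}\le1$ and $aU_{22}-bU_{12}\le1$. Hence $\operatorname{tr}U\le2/a$, and the cost is at least $2a$. Otherwise, exactly two bars are present, and their lines meet at the angle $\pi/4$. Each of them then has $\|f_j\|=\sqrt2\,a$. In both cases the cost is at least $2a$, which gives the second claim. ∎

*Proof of Lemma 5.* Let $F=\hat F$ and $U=0$, and give every link and prop the smallest area allowed by its forces. Give the links the modulus one, and give the props of bar $j$ the modulus $E_j'=4\eta_j/(1+\eta_j^2/2)$.

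If $\hat f_j\ne0$, the links have the stresses $s_j$. Since $2\eta_j<\delta$, the props have the stresses $-s_j$. The right-hand side of (9) is then

$$(1+\eta_j^2/2)\,l_js_j-4\eta_jl_js_j/E_j'=0,$$

as required. If $\hat f_j=0$, the links are absent, and the new nodes can be given whatever displacements the props require. The cost is at most $\sum_jl_j\big((1+\eta_j^2/2)t_j+3\delta\|g_j\|\big)$, which has the stated form. ∎

*Proof of Lemma 6.* We use the following result of Stewart (1989) and Todd (1990). If a matrix $A$ has independent rows, then $DA^T(ADA^T)^{-1}$ is bounded uniformly over all positive diagonal matrices $D$. After deleting dependent rows, this says that the elastic forces in a given set of bars are bounded by a constant times the load, uniformly in the positive stiffnesses, for all loads that these bars can equilibrate.

Suppose that the lemma is false. Then there is a sequence of $\theta$-detuned designs, with $\theta\to0$ and $\eta_j\le\theta$, whose costs are less than $W_\infty(T)-\delta$. The areas are bounded. After passing to a subsequence, $F\to F^*$ with $RF^*=P$. Counting only the links, we obtain

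$$\sum_jl_j\|f_j^*\|\le W_\infty(T)-\delta.\tag{10}$$

We show that $F^*$ is a limit of elastic force matrices of $T$, which contradicts (3).

Let $J^*=\{j:f_j^*\ne0\}$. For $j\in J^*$, the forces in the links tend to $f_j^*\ne0$, and those in the props tend to $-\delta g_j\ne0$. All seven areas are therefore bounded away from zero. Let $x_i,E_i$ be the areas and moduli of the links, and $x_i',E_i'$ those of the props. Inserting Hooke's law in (9) gives

$$U^Tr_j=a_jf_j+q_j,\qquad q_j=\alpha_j\big(-\delta g_j+o(1)\big),\qquad j\in J^*,\tag{11}$$

where

$$a_j=\sum_{i=1}^4\frac{\gamma_i^3l_j}{4E_ix_i},\qquad\alpha_j=\eta_j\sum_{i=1}^3\frac{\omega_il_j}{E_i'x_i'}.$$

Up to factors bounded away from zero and infinity, $a_j$ equals $1/\min_iE_i$ and $\alpha_j$ equals $\eta_j/\min_iE_i'$. The designs are $\theta$-detuned. Hence, after passing to a further subsequence, each ratio $\alpha_j/a_i$, and each ratio $\alpha_j/\alpha_i$ with $i\ne j$, tends to zero or infinity $(i,j\in J^*)$. We may also assume that the order of the numbers $a_j$ is the same throughout the sequence.

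Choose a basis $\{r_j:j\in B\}$ of the span of $\{r_j:j\in J^*\}$ greedily, in order of increasing $a_j$. For each $i\in J^*\setminus B$, we can then write $r_i=\sum_{j\in B_i}c_jr_j$, where $B_i\subset B$, $c_j\ne0$, and $a_j\le a_i$ for all $j\in B_i$. By (11),

$$q_i-\sum_{j\in B_i}c_jq_j=\sum_{j\in B_i}c_ja_jf_j-a_if_i.\tag{12}$$

The right-hand side is $O(a_i)$. On the left-hand side, one of the numbers $\alpha_j$, $j\in B_i\cup\{i\}$, is of larger order than all the others, and the corresponding $g_j$ is nonzero. This largest $\alpha_j$ is therefore $O(a_i)$. Since $\alpha_j/a_i$ tends to zero or infinity, it is in fact $o(a_i)$. Thus, both sides of (12) are $o(a_i)$.

Choose $V$ with $V^Tr_j=a_jf_j$ for all $j\in B$. Let $\tilde f_j=V^Tr_j/a_j$ for $j\in J^*$, and $\tilde f_j=0$ otherwise. Then $\tilde f_j=f_j$ for $j\in B$, while (12) gives $\tilde f_i=f_i+o(1)$ for $i\in J^*\setminus B$. Hence $\tilde F\to F^*$.

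The matrix $\tilde F$ contains the elastic forces under the loads $R\tilde F$, for the stiffnesses $1/a_j$ on $J^*$ and zero elsewhere. The residual loads $P-R\tilde F=R(F^*-\tilde F)$ tend to zero and can be equilibrated by the bars in $J^*$. By the result quoted above, their elastic forces, for the same stiffnesses, tend to zero. Adding these forces to $\tilde F$ gives elastic force matrices of $T$ that converge to $F^*$. By (3), $W_\infty(T)\le\sum_jl_j\|f_j^*\|$, which contradicts (10). ∎
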